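# Optimal proposals for the random walk Metropolis on elliptically symmetric unimodal targets

Claude

*Autonomous unpublished manuscript*

The proposal of a Metropolis algorithm should be chosen to make the Monte Carlo variance small. For elliptically symmetric unimodal targets, existing theory instead maximises the expected square jump distance over one scale parameter. In this paper we minimise the variance itself, over all symmetric proposal distributions. In every dimension $d\ge3$ we give explicit upper and lower bounds on the minimum. For estimation of the mean they agree up to a universal constant, whatever the target. As $d\to\infty$ we find the exact limit of the minimum, for the mean and for bounded functionals, and characterise the optimal distribution of jump lengths. If the target concentrates on a thin shell, every asymptotically optimal proposal for the mean has limiting acceptance rate 0.234. If it does not, the jump distance criterion replaces a harmonic mean by an arithmetic mean and can give the wrong answer. Under a moment condition the true optimum uses a discrete set of jump lengths, and in simple examples this set is infinite. On the multivariate $t_3$ distribution, the Gaussian proposal recommended by the jump distance has an autocorrelation time that is exponential in $d$.

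## 1. Introduction

Let $\pi$ be a probability density on $\mathbb R^d$, and let $r$ be a probability distribution on $\mathbb R^d$ that is invariant under $y\mapsto-y$. From the state $x$, the **random walk Metropolis** (RWM) draws $Y\sim r$ and moves to $x+Y$ with probability $\min\{1,\pi(x+Y)/\pi(x)\}$. Otherwise it stays at $x$.

Optimal scaling theory usually fixes the form of $r$ and tunes its scale. We ask which $r$, among all symmetric distributions, gives the most accurate ergodic averages, and how accurate they are.

### 1.1. Existing results on the choice of proposal

For product targets and Gaussian proposals, Roberts *et al.* [11] obtained a diffusion limit whose speed is greatest at acceptance rate 0.234.

Sherlock and Roberts [13] treated elliptically symmetric unimodal targets, with the expected square jump distance (ESJD) as the criterion. They assumed that the rescaled radius of the target converges in distribution to a random variable $R$, and that the rescaled length of the proposed jump converges to a constant. They showed that the limiting ESJD-optimal acceptance rate, when it exists, is at most 0.234. Equality holds exactly when $R$ is constant, which is their *shell condition*. We call the target *diffuse* when $R$ is not constant. The ESJD analysis was extended to other targets by Sherlock [12] and Yang *et al.* [15], and to other proposals by Neal and Roberts [9]. The ESJD is linear in $r$, so it never prefers a mixture of proposals to the best of its components.

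Less is known about the variance. Andrieu *et al.* [1] bound it for Gaussian proposals and smooth, strongly log-concave targets. For scale mixtures of Gaussians, Kamatani [4] showed that the radius moves on the time scale $d^2$ and that heavy-tailed proposals cannot improve this order. A general obstruction of this kind appears in Caracciolo *et al.* [2]. Grazzi *et al.* [3] study the robustness gained by randomising the step size. To our knowledge, neither the smallest attainable variance nor the proposal that attains it has been determined for the class considered in [13].

### 1.2. Efficiency and autocorrelation time

Let $X_1,X_2,\dots$ be the stationary chain. For non-constant $f\in L^2(\pi)$, the integrated autocorrelation time is
$$
\tau_f:=\lim_{n\to\infty}\frac{\operatorname{Var}\left(\sum_{i=1}^nf(X_i)\right)}{n\operatorname{Var}_\pi f}\in[0,\infty].
$$
It is convenient to work with $V(f):=(\tau_f+1)\operatorname{Var}_\pi f$, which we set to zero for constant $f$. Write $\mathcal E(g):=\frac12\mathbb E[(g(X_2)-g(X_1))^2]$. The spectral representation for reversible chains [6] gives
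$$
V(f)=\sup_g\{4\operatorname{Cov}_\pi(f,g)-2\mathcal E(g)\}.\tag{1}
$$
The supremum may be taken over $L^2(\pi)$ or over bounded functions.

### 1.3. Outline of this paper

Section 2 bounds $V(f)$ in finite dimension (Theorem 1) and then bounds its infimum over proposals from both sides (Theorem 2). Section 3 contains the main result, Theorem 3, which gives the exact limit of this infimum as a convex minimisation over distributions of the jump length. Theorem 4 describes the minimiser, which we then compare with the ESJD optimum. Section 4 passes from spherical to elliptical symmetry, and Section 5 is a discussion. The main proofs are in the Appendix.

## 2. Results for finite dimension

In this section and the next, $d\ge3$ and $\pi(x)$ is a non-increasing function of $|x|$. It may have jumps and plateaux, and it may be unbounded. Let $X\sim\pi$ and $Y\sim r$ be independent, and set
$$
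T:=\log|X|,\qquad S:=\log\frac{\sqrt d\,|Y|}{2},\qquad u:=e^{S-T},\qquad W:=-\sqrt d\,\frac{X\cdot Y}{|X||Y|}.
$$
We write $p$ for the density of $T$. We call the law $q$ of $S$ the **scale distribution** of the proposal; it has mass less than one if $\mathbb P(Y=0)>0$. Null jumps contribute nothing to $\mathcal E$ and are ignored below. A spherically symmetric proposal is determined by $q$.

Whatever $r$ is, $W$ is independent of $(T,Y)$, and $W/\sqrt d$ is distributed as one coordinate of a uniform unit vector. For a function $K$ on $(0,\infty)$ define
$$
K_q(t):=\int K(e^{s-t})\,q(\mathrm ds).
$$

Our starting point is the reduction to inward moves in the proof of Theorem 1 of [13], applied here to arbitrary functions.

**Lemma 1.** *For every symmetric proposal and every $g\in L^2(\pi)$,*
$$
\mathcal E(g)=\mathbb E\big[(g(X+Y)-g(X))^2;\ W>u\big].\tag{2}
$$
*The acceptance rate is $2\mathbb P(W>u)+\mathbb P(Y=0)$. Moreover $\log|X+Y|=T-J/d$, where*
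$$
J:=-\frac d2\log\left(1-\frac{4u(W-u)}{d}\right).\tag{3}
$$

For $f\in L^2(\pi)$ with mean zero, put
$$
\bar f(t):=\mathbb E[f(X)\mid T=t],\qquad f^\perp(X):=f(X)-\bar f(T),\qquad F(t):=\mathbb E[f(X);\,T>t].
$$
Also define
$$
A^{(d)}(u):=8u^2\left(1-\frac1{(d-1)^2}\right)\mathbb E\left[1-\frac{W^2}d;\ W>u\right],\qquad Q(t):=q([t-2,t-1]).
$$
In this section $c$ and $C$ are positive universal constants, and $0/0=0$. The following is proved in Appendix A.2.

**Theorem 1.** *For a spherically symmetric proposal, $V(f)=V(f^\perp)+V(\bar f)$, and*
$$
V(f^\perp)\le4d\,\mathbb E\left[\frac{f^\perp(X)^2}{A_q^{(d)}(T)}\right],\tag{4}
$$
$$
V(\bar f)\le C\int\left(d^2\frac{F^2}{p}+\bar f^{\,2}p\right)\frac{\mathrm dt}{Q}.\tag{5}
$$

The bound (4) contains no unspecified constant, and we shall see that it is asymptotically exact for linear functions.

For a measure or density $w$ on $\mathbb R$, define
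$$
N(w):=\Big(\sum_{j\in\mathbb Z}w([j,j+1))^{1/2}\Big)^2.
$$
Let $\tilde p$ be the density of $T-4E/d$, where $E$ is an independent standard exponential variable. Thus $\tilde p$ is $p$ smoothed on the scale $1/d$. The next result is proved in Appendix A.3.

**Theorem 2.** *Take infima over all symmetric proposals $r$.*

(i) *If $\mathbb E|X|^2<\infty$ and $w(t):=e^{2t}p(t)$, then*
$$
c\,d\,N(w)\le\inf_r\sum_{i=1}^dV(x_i)\le C\,d\,N(w).
$$

(ii) *If $f\in L^2(\pi)$ has mean zero and $w(t):=d^2F(t)^2/p(t)+d\,p(t)\,\mathbb E[f(X)^2\mid T=t]$, then*
$$
c\,d^2N(F^2/\tilde p)\le\inf_rV(f)\le C\,N(w).
$$

*In each case, if $0<N(w)<\infty$, the upper bound holds for the spherically symmetric proposal with $\mathbb P(S=j-1)\propto w([j,j+1))^{1/2}$.*

Let $\bar\tau$ be the average of $\tau_{x_i}$ over the $d$ coordinates. By part (i), the best $\bar\tau+1$ is of order $dN(w)/w(\mathbb R)$. The ratio $N(w)/w(\mathbb R)$ counts the effective number of scales in the target. The square-root weights are analogous to Neyman allocation in stratified sampling.

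No assumption on the separation of scales is needed. For example, consider the mixtures of $N(0,I_d)$ and $N(0,d^2I_d)$ in [13], for which the ESJD has two competing maxima. Since $N(w)^{1/2}$ is subadditive in $w$, the best $\bar\tau+1$ is of order $d$, uniformly in the mixture weight.

## 3. Limit results for spherically symmetric distributions

We now take a sequence of targets indexed by $d$, rescaled so that $|X^{(d)}|$ converges in distribution to $R$, with $\mathbb P(0<R<\infty)=1$. A proposal with transformed scale parameter $\mu$ in the sense of [13] then has a scale distribution converging to $\delta_{\log\mu}$.

Let $Z$ be standard Gaussian, with density $\phi$ and distribution function $\Phi$. Define
$$
A(u):=8u^2\Phi(-u),\qquad D(u):=8u^2\,\mathbb E[(Z-u)_+^2].
$$
These are the speeds of the angular and radial motions.

### 3.1. A limit theorem for the Monte Carlo variance

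We treat two estimation problems together. Each specifies a cost $\mathcal C_d(r)$, a kernel $K$ and a measure $\omega$.

**(M) The mean.** Assume that $\sup_d\mathbb E|X^{(d)}|^{2+\delta}<\infty$ for some $\delta\in(0,2]$. Set
$$
\mathcal C_d(r):=\frac1d\sum_{i=1}^dV(x_i),\qquad K:=A,\qquad\omega(\mathrm dt):=e^{2t}\,\mathbb P(\log R\in\mathrm dt).
$$
Thus $\mathcal C_d(r)=\mathbb E|X^{(d)}|^2\,(\bar\tau+1)/d$.

**(B) Bounded functionals of a diffuse target.** Assume that $p_d\to p$ almost everywhere, where $p$ is now the density of $\log R$. Assume also that, for some $c_0>0$, all $d$ and almost all $t$,
$$
p_d(t)\ge c_0\min\{\mathbb P(T_d\le t),\mathbb P(T_d>t)\}.\tag{6}
$$
Let $f_d$ be uniformly bounded functions with mean zero, such that $F_d\to F\not\equiv0$ pointwise. Set
$$
\mathcal C_d(r):=\frac{V(f_d)}{d^2},\qquad K:=D,\qquad\omega(\mathrm dt):=\frac{F(t)^2}{p(t)}\,\mathrm dt.
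$$

Condition (6) excludes radial bottlenecks. It holds whenever the convergent densities $p_d$ are log-concave, because a log-concave density satisfies (6) with constant twice its value at the median. This covers the multivariate $t$ distributions and example targets 3–5 of [13].

A typical $f_d$ is the centred version of $\psi(\sqrt d\,x_1,\dots,\sqrt d\,x_m)$, with $\psi$ bounded and continuous. In that case
$$
F(t)=\operatorname{Cov}\big(\psi(RZ_1,\dots,RZ_m),1_{\{\log R>t\}}\big),
$$
where the $Z_i$ are standard Gaussian and independent of each other and of $R$.

In both problems define
$$
\mathcal C(q):=4\int\frac{\omega(\mathrm dt)}{K_q(t)}.\tag{7}
$$
We call a probability measure $q$ **safeguarded** if $\inf_t(1+t^2)Q(t)>0$. If $q_0$ is the standard Cauchy law, then $(1-\varepsilon)q+\varepsilon q_0$ is safeguarded for every $q$ and every $\varepsilon\in(0,1]$. The following is proved in Appendix A.4.

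**Theorem 3.** *In each of the problems* (M) *and* (B):

(i) *If $r_d$ are arbitrary symmetric proposals whose scale distributions converge vaguely to $q$, then $\liminf_d\mathcal C_d(r_d)\ge\mathcal C(q)$.*

(ii) *If $r_d$ is spherically symmetric with a fixed safeguarded scale distribution $q$, then $\mathcal C_d(r_d)\to\mathcal C(q)$. For an arbitrary probability measure $q$, the same holds with scale distributions $(1-\varepsilon_d)q+\varepsilon_dq_0$, for some $\varepsilon_d\to0$.*

(iii) *The functional $\mathcal C$ attains its minimum $\hat{\mathcal C}\in(0,\infty)$ over probability measures, and*
$$
\lim_{d\to\infty}\ \inf_r\ \mathcal C_d(r)=\hat{\mathcal C}.
$$
*If $\mathcal C_d(r_d)\to\hat{\mathcal C}$, then the scale distributions of the $r_d$ are tight and all their limit points minimise $\mathcal C$.*

In part (iii) the optimisation takes place before the limit, over all symmetric proposals. The interchange of limit and optimum, which can fail for the ESJD ([13], Section 3.2), is therefore part of the conclusion. The safeguard prevents the chain from sticking in regions of very small probability.

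### 3.2. The form of the asymptotically optimal proposal

The next result is proved in Appendix A.5. Part (i) is an equivalence theorem of the type due to Kiefer and Wolfowitz [5]. The use of analyticity in part (iii) follows an idea of Smith [14].

**Theorem 4.** *In each of the problems* (M) *and* (B):

(i) *A probability measure $\hat q$ with $\mathcal C(\hat q)<\infty$ is a minimiser if and only if*
$$
h(s):=4\int\frac{K(e^{s-t})}{K_{\hat q}(t)^2}\,\omega(\mathrm dt)\le\mathcal C(\hat q)\qquad\text{for all }s.
$$
*Equality then holds for $\hat q$-almost every $s$.*

(ii) *If $\omega$ has a density, the minimiser is unique.*

(iii) *If $\int e^{4t}\omega(\mathrm dt)<\infty$, the support of every minimiser is a finite set or a sequence decreasing to $-\infty$.*

(iv) *If $\int\exp(ae^{-2t})\,\omega(\mathrm dt)=\infty$ for every $a>0$, then $\mathcal C(q)=\infty$ whenever the support of $q$ is bounded below.*

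Under the condition in (iii), the optimal jump lies on one of countably many concentric spheres, even if the target is smooth.

### 3.3. Comparison with the ESJD and the 0.234 rule

In problem (M), Lemma 1 shows that $d$ times the ESJD converges to $\int A_q\,\mathrm d\omega$. The ESJD criterion thus maximises the arithmetic mean of the local speed $A_q$, whereas by (7) the variance criterion maximises its harmonic mean. Under the shell condition these agree.

The function $A$ has a unique maximum $\hat A\approx1.326$. It is attained at $\hat u\approx1.19$, where $2\Phi(-\hat u)\approx0.234$ [11].

**Corollary 1.** *In problem* (M),
$$
\lim_{d\to\infty}\inf_r\frac{\bar\tau}{d}\ge\frac4{\hat A}\approx3.02,
$$
*with equality if and only if $R$ is constant. In that case every asymptotically optimal sequence of symmetric proposals has limiting acceptance rate $2\Phi(-\hat u)\approx0.234$.*

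**Proof.** We have $A_q(t)\le\hat A$, with equality only for $q=\delta_{t+\log\hat u}$. Apply Theorem 3(iii) and Lemma 1. □

For diffuse targets the two criteria can differ greatly.

**Corollary 2.** *In problem* (M), *suppose that $R$ has a density, $\mathbb ER^6<\infty$, and $\mathbb E\exp(a/R^2)=\infty$ for every $a>0$. Then the optimal scale distribution is unique, consists of infinitely many atoms, and gives a finite limit for $\bar\tau/d$. In contrast, $\bar\tau/d\to\infty$ for every sequence of proposals such that $|Y^{(d)}|/k_d\to1$ in probability for some constants $k_d$.*

**Proof.** The first assertion follows from Theorems 3 and 4. For the second, every vague limit point of the scale distributions is a point mass or zero. It has infinite cost by Theorem 4(iv), and Theorem 3(i) applies. □

Corollary 2 covers example targets 3–5 of [13], where $R$ is half-normal, exponential and lognormal. Their ESJD-optimal acceptance rates are 0.091, 0.055 and 0. On these targets no scaling of a spherical Gaussian proposal attains even the optimal order of variance.

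The upper bound 0.234 also fails for the variance criterion, even within the single-scale family $q=\delta_{\log\mu}$. Let $R=\eta$ with probability $\varepsilon$ and $R=1$ otherwise, as happens for a mixture of two Gaussians. As $\eta\to0$, the cost at $\mu=\eta$ is $O(\eta^{-2})$. The cost at any $\mu\ge\sqrt\eta$ is at least $4\varepsilon\eta^2/A(\eta^{-1/2})$, which is much larger. For small $\eta$ the best single scale therefore has acceptance rate at least $2(1-\varepsilon)\Phi(-\sqrt\eta)$, and this can be arbitrarily close to 1.

Finally, consider the standard $t_\nu$ target, $\pi(x)\propto(\nu+|x|^2)^{-(\nu+d)/2}$, with $Y\sim N(0,4\mu^2I_d/d)$. After rescaling by $\sqrt d$ we have $R^2=\nu/\chi^2_\nu$ and $q=\delta_{\log\mu}$. The limiting ESJD is proportional to $\mu^2\mathbb P(t_\nu>\mu)$. The following is proved in Appendix A.6.

**Proposition 1.** *If $\mu^2>\nu$ and $f(x)=\operatorname{sign}(x_1)$, then $\tau_f\ge e^{ad}$ for some $a>0$ and all large $d$. For $\nu=3$, the maximiser of the limiting ESJD satisfies $\mu^2>3$.*

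For the same target and functional, (4) gives $\tau_f=O(d)$ under any fixed safeguarded scale distribution.

## 4. Elliptically symmetric distributions

Suppose that $LX$ is spherically symmetric and unimodal for an invertible matrix $L$. The map $L$ carries the RWM with jump $Y$ to the RWM with jump $LY$, and it permutes the symmetric proposals. All the results above therefore hold with $|X|$ and $|Y|$ replaced by $|LX|$ and $|LY|$, and with $x_i$ replaced by $(Lx)_i$. The criterion in (M) becomes the Mahalanobis error of the estimated mean.

Our lower bounds allow arbitrary proposals, so no condition on the eccentricity is needed. Our upper bounds are attained by proposals with the same elliptical shape as the target.

For the mean, and for functions of $|Lx|$, matching the shape is exactly optimal in every dimension. Indeed, by (1), $V(f)$ is a supremum of affine functions of $r$. In the transformed space both criteria are unchanged when $r$ is rotated. Averaging $r$ over rotations therefore cannot increase them.

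## 5. Discussion

For elliptically symmetric unimodal targets, minimising the Monte Carlo variance over all random walk proposals reduces, as $d\to\infty$, to the one-dimensional convex problem (7). Under the shell condition its solution for the mean is the 0.234 rule. For diffuse targets the variance is governed by the radii at which the chain is slowest, and these contribute least to the ESJD. Theorem 2 gives a simple prescription for this case: use each jump scale with probability proportional to the square root of its weight in $w$.

The results have several limitations. They concern the stationary chain, and the optimal proposal depends on the functional and on the radial law, which would have to be estimated in practice. The exact limit in (B) assumes convergent radial densities without bottlenecks; otherwise we have only the bounds of Theorem 2. We have not treated non-elliptical contours.

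# Appendix

## A.1. Proof of Lemma 1 and some moment bounds

We have
$$
\mathcal E(g)=\frac12\iint\min\{\pi(x),\pi(x+y)\}\,(g(x+y)-g(x))^2\,\mathrm dx\,r(\mathrm dy).
$$
For $y\neq0$ the set $\{x:|x+y|=|x|\}$ is null. The map $(x,y)\mapsto(x+y,-y)$ preserves the measure and the integrand, and it exchanges the regions $|x+y|<|x|$ and $|x+y|>|x|$. On the first region the minimum equals $\pi(x)$. Since
$$
\frac{|X+Y|^2}{|X|^2}=1-\frac{4u(W-u)}d,
$$
we obtain (2) and (3). The acceptance rate is computed in the same way. □

Let $\phi_d$ be the density of $W$, so that $\phi_d\to\phi$ locally uniformly. By (3), given $u$, the density of $J$ on $(0,\infty)$ is
$$
k_d(x\mid u)=\frac{e^{-2x/d}}{2u}\,\phi_d\left(u+\frac d{4u}(1-e^{-2x/d})\right).\tag{8}
$$

**Lemma 2.** *For every fixed $u>0$, $x>0$ and $d\ge3$,*
$$
\mathbb P(W>u)\le\min(1,3u^{-4}),\qquad\mathbb P(J>x)\le e^{-2x/3},\qquad\mathbb EJ_+^2\le C\min(u^2,u^{-2}).
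$$
*As $d\to\infty$, uniformly in $u$, both $8u^2\mathbb P(W>u)$ and $A^{(d)}(u)$ converge to $A(u)$, and $2\mathbb EJ_+^2$ converges to $D(u)$.*

**Proof.** The first bound follows from $\mathbb EW^4\le3$.

Since $4u(W-u)\le W^2$, the event $J>x$ implies $1-W^2/d<e^{-2x/d}$. The variable $1-W^2/d$ is $\mathrm{Beta}(\frac{d-1}2,\frac12)$, which is stochastically larger than $\mathrm{Beta}(\frac{d-1}2,1)$. Hence $\mathbb P(J>x)\le e^{-x(d-1)/d}\le e^{-2x/3}$.

If $u\le1/4$, then $4u(W-u)/d\le3^{-1/2}$, and so $J_+\le5u|W|$. If $u>1/4$, use $\mathbb EJ_+^2\le(\mathbb EJ_+^4)^{1/2}\,\mathbb P(W>u)^{1/2}$. This proves the third bound.

The three functions in the last assertion are therefore uniformly small near $u=0$ and $u=\infty$. If $u_d\to u\in(0,\infty)$, then $(W,J)$ converges in distribution to $(Z,2u(Z-u))$, and $J_+^2$ is uniformly integrable. Uniform convergence follows. □

## A.2. Proof of Theorem 1

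The transition operator commutes with rotations, and hence with the projection onto radial functions. This gives $V(f)=V(f^\perp)+V(\bar f)$. It also allows us to restrict the supremum in (1) to the corresponding subspace for each term.

*The angular part.* Let $g$ be bounded, with mean zero on every sphere centred at the origin. Condition on $(T,|Y|,W)$, with $W>u$. The directions of $X$ and $X+Y$ then form a rotation-invariant pair at a fixed angle $\Theta$.

By the Funk–Hecke formula and Laplace's integral [8], averaging over directions at angle $\Theta$ multiplies spherical harmonics of degree $k$ by
$$
\gamma_k=\mathbb E(\cos\Theta+i\zeta\sin\Theta)^k,
$$
where $\zeta$ is one coordinate of a uniform unit vector in $\mathbb R^{d-1}$. Thus $\gamma_1=\cos\Theta$, and for $k\ge2$,
$$
|\gamma_k|\le\mathbb E|\cos\Theta+i\zeta\sin\Theta|^2=1-\frac{d-2}{d-1}\sin^2\Theta.
$$
With $\gamma:=\sup_{k\ge1}|\gamma_k|$, it follows that
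$$
1-\gamma^2\ge(1-(d-1)^{-2})\sin^2\Theta.
$$

Let $a^2$ and $b^2$ be the conditional second moments of $g(X)$ and $g(X+Y)$. The conditional mean of $(g(X+Y)-g(X))^2$ is at least
$$
a^2+b^2-2\gamma ab\ge(1-\gamma^2)a^2.
$$
Because $|X+Y|<|X|$,
$$
\sin^2\Theta=\frac{|Y|^2(1-W^2/d)}{|X+Y|^2}\ge\frac{4u^2}d\left(1-\frac{W^2}d\right).
$$
Equation (2) now gives $\mathcal E(g)\ge(2d)^{-1}\mathbb E[g(X)^2A_q^{(d)}(T)]$. Pointwise maximisation in (1) proves (4).

*The radial part.* Regard a bounded radial function $g$ as a function of $t$. Fix a smooth probability density $\rho$ supported in $(0,1/10)$, and set
$$
\tilde g(t):=\int\rho(x)\,g(t-x/d)\,\mathrm dx.
$$
Then $\tilde g'(t)=d\int\rho'(x)\{g(t-x/d)-g(t)\}\,\mathrm dx$. By Cauchy–Schwarz,
$$
(g-\tilde g)(t)^2+d^{-2}\tilde g'(t)^2\le C\int_0^{1/10}(g(t)-g(t-x/d))^2\,\mathrm dx.
$$
For $u\in[e^{-2},e^{-1}]$ and $0<x<1/10$, the argument of $\phi_d$ in (8) lies in $(0,1)$. Hence $k_d(x\mid u)\ge c$ there, for all $d\ge3$. By (2),
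$$
\mathcal E(g)\ge c\int pQ\,\{(g-\tilde g)^2+d^{-2}\tilde g'^2\}\,\mathrm dt.\tag{9}
$$
Since $\tilde g$ is bounded and $F(\pm\infty)=0$, integration by parts gives
$$
\operatorname{Cov}(\bar f,g)=\int\bar f\,(g-\tilde g)\,p\,\mathrm dt+\int F\tilde g'\,\mathrm dt.\tag{10}
$$
Substituting (9) and (10) into (1) and maximising pointwise proves (5). □

## A.3. Proof of Theorem 2

*Upper bounds.* We have $A_q^{(d)}\ge cQ$. Theorem 1 therefore bounds the two criteria by $Cd\int w/Q$ and $C\int w/Q$ respectively. For the stated proposal, $Q(t)\ge\mathbb P(S=j-1)$ on $[j,j+1)$, so $\int w/Q\le N(w)$.

*Lower bounds.* Let $r$ be any symmetric proposal, and put
$$
H(t):=\int e^{-|s-t|/4}\,q(\mathrm ds).
$$
Then $H(t')\le e^{|t-t'|/4}H(t)$ and $\sum_j\sup_{[j,j+1)}H\le C$. By Cauchy–Schwarz, every density $v\ge0$ satisfies
$$
\int\frac vH\,\mathrm dt\ge cN(v).\tag{11}
$$

For (i), let $\psi:=1/(H+\varepsilon)$. If $|x'|=e^{t'}\le e^t=|x|$, then
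$$
|x\psi(t)-x'\psi(t')|\le\psi(t)\{|x-x'|+|x'|(e^{t-t'}-1)\}\le2\psi(t)|x-x'|.
$$
By (2) and Lemma 2,
$$
\sum_i\mathcal E(x_i\psi)\le\frac{16}d\,\mathbb E[|X|^2\psi(T)^2u^2;W>u]\le\frac Cd\int\psi^2Hw\,\mathrm dt\le\frac Cd\int\psi w\,\mathrm dt.
$$
Also $\sum_i\operatorname{Cov}(x_i,x_i\psi)=\int\psi w\,\mathrm dt$. Taking $g=(d/C)x_i\psi$ in (1) gives $\sum_iV(x_i)\ge cd\int\psi w\,\mathrm dt$. Let $\varepsilon\to0$ and use (11).

For (ii), let $g$ be a Lipschitz function of $t$ whose derivative has compact support. Then $\operatorname{Cov}(f,g)=\int Fg'\,\mathrm dt$. By (2) and Cauchy–Schwarz,
$$
\mathcal E(g)\le\frac1{d^2}\int p(t)\int_0^\infty g'(t-x/d)^2\,\mathbb E[J;J>x\mid T=t]\,\mathrm dx\,\mathrm dt.
$$
Lemma 2 and Cauchy–Schwarz give
$$
\mathbb E[J;J>x\mid T=t]\le Ce^{-x/3}H(t)\le Ce^{-x/4}H(t-x/d).
$$
Hence $\mathcal E(g)\le Cd^{-2}\int g'^2\tilde pH\,\mathrm dt$. Optimising over $g'$ in (1) yields $V(f)\ge cd^2\int F^2/(\tilde pH)\,\mathrm dt$, and (11) completes the proof. □

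## A.4. Proof of Theorem 3

Constants may now depend on the sequence of targets, the functionals and the safeguard, but not on $d$.

In (M), the measures $\omega_d(\mathrm dt):=e^{2t}p_d(t)\,\mathrm dt$ converge weakly to $\omega$, and $\int e^{\delta|t|}\,\mathrm d\omega_d$ is bounded.

In (B), condition (6) gives uniformly exponential tails for $T_d$ about its median, and the medians are bounded. Thus $1+T_d^2$ is uniformly integrable. Since the $f_d$ are bounded and centred, (6) also gives
$$
|F_d|\le Cp_d,\qquad|F|\le Cp\qquad\text{almost everywhere}.\tag{12}
$$

**Part (i).** The function $s\mapsto K(e^s)$ is continuous and vanishes at $\pm\infty$. So if $q_d\to q$ vaguely, then $K_{q_d}\to K_q$ locally uniformly. Fix $\psi\in C_c^1(\mathbb R)$.

In (M), on the event $W>u$,
$$
|X\psi(T)-(X+Y)\psi(T-J/d)|\le|\psi(T)||Y|+\|\psi'\|_\infty|X|J/d.
$$
By Lemma 2, the last term, restricted to this event, has second moment $O(d^{-2})$. Equation (2) and Lemma 2 therefore give
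$$
\limsup_d\ d\sum_i\mathcal E(x_i\psi)\le\frac12\int\psi^2A_q\,\mathrm d\omega.
$$
Taking $g=d\,x_i\psi$ in (1), we obtain
$$
\liminf_d\mathcal C_d(r_d)\ge\int(4\psi-\psi^2A_q)\,\mathrm d\omega.
$$

In (B), let $G'=\psi$. For $J>0$,
$$
d^2\{G(T)-G(T-J/d)\}^2=\psi(T)^2J^2+O(J^3/d).
$$
By Lemma 2, $d^2\mathcal E(G)\to\frac12\int\psi^2D_q\,p\,\mathrm dt$. Taking $g=d^2G$ in (1), we obtain
$$
\liminf_d\mathcal C_d(r_d)\ge\int(4F\psi-\psi^2D_q\,p)\,\mathrm dt.
$$
In both cases the supremum over $\psi$ is $\mathcal C(q)$.

**Part (ii), problem (M).** Let $q$ be safeguarded. By (4), $\mathcal C_d(r_d)\le4\int\mathrm d\omega_d/A_q^{(d)}$. The functions $1/A_q^{(d)}$ converge locally uniformly to $1/A_q$ and are at most $C(1+t^2)$. The right side therefore tends to $\mathcal C(q)$, and part (i) gives the reverse inequality.

**Part (ii), problem (B).** Let $q$ be safeguarded. By (4), $V(f_d^\perp)=O(d)$. By (5) and (12), $V(\bar f_d)=O(d^2)$. In view of part (i), it suffices to show that $\limsup_dV(\bar f_d)/d^2\le\mathcal C(q)$. Pass to a subsequence along which this upper limit is a limit.

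By (1), there are bounded radial functions $g_d$ with
$$
\frac{V(\bar f_d)}{d^2}\le4\operatorname{Cov}(\bar f_d,g_d)-2d^2\mathcal E(g_d)+\frac1d.\tag{13}
$$
Equation (1) also implies $\operatorname{Cov}(\bar f_d,g_d)^2\le\frac12V(\bar f_d)\mathcal E(g_d)$, so $d^2\mathcal E(g_d)$ is bounded. Put $b_d:=\tilde g_d'$ and $e_d:=d(g_d-\tilde g_d)$. By (9),
$$
\int p_dQ\,(b_d^2+e_d^2)\,\mathrm dt\le C.\tag{14}
$$

Let $I:=\{t:0<\mathbb P(\log R\le t)<1\}$, and fix a compact interval $I_0\subset I$. By (6), $p_dQ$ is bounded away from zero on a neighbourhood of $I_0$ for large $d$. So $b_d$ and $e_d$ are bounded in $L^2$ there. Along a further subsequence, $b_d$ converges weakly there to some $b$.

By (10),
$$
\operatorname{Cov}(\bar f_d,g_d)=\frac1d\int\bar f_de_dp_d\,\mathrm dt+\int F_db_d\,\mathrm dt.
$$
The first term is $O(1/d)$ by (14). In the second, use weak convergence on $I_0$, and use Cauchy–Schwarz with (12) and (14) outside $I_0$. This gives
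$$
\limsup_d\operatorname{Cov}(\bar f_d,g_d)\le\int_{I_0}Fb\,\mathrm dt+C\left(\int_{I_0^c}(1+t^2)\,p\,\mathrm dt\right)^{1/2}.\tag{15}
$$

For the other term in (13) we use a lower semicontinuity argument of the kind familiar for non-local Dirichlet forms [10]. Define
$$
\Delta_d(t,x):=d\{g_d(t)-g_d(t-x/d)\}=e_d(t)-e_d(t-x/d)+\int_0^xb_d(t-z/d)\,\mathrm dz.
$$
Fix $M>0$. The difference $e_d(t)-e_d(t-x/d)$ is bounded in $L^2(I_0\times(0,M))$. Its integral against a smooth compactly supported function tends to zero, as one sees by moving the shift onto that function. Treating the last term in the same way, we find that $\Delta_d$ converges weakly in this space to $x\,b(t)$.

By (2) and (8),
$$
d^2\mathcal E(g_d)=\int\!\!\int_0^\infty m_d\,\Delta_d^2\,\mathrm dx\,\mathrm dt,\qquad m_d(t,x):=p_d(t)\int k_d(x\mid e^{s-t})\,q(\mathrm ds).
$$
By Fatou's lemma, almost everywhere,
$$
\liminf_dm_d(t,x)\ge m(t,x):=p(t)\int k(x\mid e^{s-t})\,q(\mathrm ds),
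$$
where $k(\cdot\mid u)$ is the density of $2u(Z-u)$. Note that $\int_0^\infty x^2m(t,x)\,\mathrm dx=\frac12p(t)D_q(t)$.

Apply weak lower semicontinuity with the fixed weight $\min(n,\inf_{d\ge n}m_d)$, and then let $n,M\to\infty$. We obtain
$$
\liminf_dd^2\mathcal E(g_d)\ge\frac12\int_{I_0}pD_q\,b^2\,\mathrm dt.\tag{16}
$$
Insert (15) and (16) into (13), use $4Fb-pD_qb^2\le4F^2/(pD_q)$, and let $I_0$ increase to $I$. This proves the required bound.

**Part (ii), arbitrary $q$.** We have $\mathcal C((1-\varepsilon)q+\varepsilon q_0)\le\mathcal C(q)/(1-\varepsilon)$. A diagonal choice of $\varepsilon_d\to0$ gives $\limsup_d\mathcal C_d(r_d)\le\mathcal C(q)$, and part (i) gives convergence.

**Part (iii).** Let $\hat{\mathcal C}$ be the infimum of $\mathcal C$ over probability measures. It is finite because $\mathcal C(q_0)<\infty$, and it is positive because $K$ is bounded and $\omega\neq0$. Part (ii) gives $\limsup_d\inf_r\mathcal C_d(r)\le\hat{\mathcal C}$.

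Now take proposals, along any subsequence, with $\limsup_d\mathcal C_d(r_d)\le\hat{\mathcal C}$. Pass to a further subsequence along which their scale distributions converge vaguely to some $q$. By part (i) and the homogeneity of $\mathcal C$,
$$
\hat{\mathcal C}\ge\liminf_d\mathcal C_d(r_d)\ge\mathcal C(q)\ge\frac{\hat{\mathcal C}}{q(\mathbb R)}.
$$
Hence $q(\mathbb R)=1$ and equality holds throughout. All the assertions follow. □

## A.5. Proof of Theorem 4

(i) Let $\hat q$ be a minimiser, and put $q_\varepsilon:=(1-\varepsilon)\hat q+\varepsilon\delta_s$. As $\varepsilon\downarrow0$, the quotient $(1/K_{q_\varepsilon}-1/K_{\hat q})/\varepsilon$ decreases to
$$
\frac{K_{\hat q}(t)-K(e^{s-t})}{K_{\hat q}(t)^2}.
$$
For $\varepsilon\le1/2$ it is at most the integrable function $2/K_{\hat q}$. Monotone convergence gives $h(s)\le\mathcal C(\hat q)$. Since $\int h\,\mathrm d\hat q=\mathcal C(\hat q)$, equality holds $\hat q$-almost everywhere.

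Conversely, the inequality $1/K_q\ge2/K_{\hat q}-K_q/K_{\hat q}^2$ gives $\mathcal C(q)\ge2\mathcal C(\hat q)-\int h\,\mathrm dq$, which proves sufficiency.

(ii) With $m=0$ for $A$ and $m=2$ for $D$,
$$
K(u)=8u^{m+3}\int_0^\infty x^m\phi(u(1+x))\,\mathrm dx.
$$
So $K$ decreases for $u^2\ge5$. Also $K(e^z)$ is holomorphic for $|\operatorname{Im}z|<\pi/4$, with
$$
|K(e^{s+iy})|\le\beta^{-5}K(\beta e^s),\qquad\beta:=(\cos2y)^{1/2}.\tag{17}
$$
An integral of holomorphic functions is holomorphic if the integral of their moduli is locally bounded [7]. Hence every $K_q$ is real analytic.

If $q_1$ and $q_2$ are minimisers, strict convexity gives $K_{q_1}=K_{q_2}$ $\omega$-almost everywhere. When $\omega$ has a density, analyticity extends this equality to all of $\mathbb R$. The function $s\mapsto K(e^s)$ decays exponentially, so its Fourier transform is analytic and has only isolated zeros. Therefore $q_1=q_2$.

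(iii) Let $\sigma:=4\omega/K_{\hat q}^2$. By (17) and part (i),
$$
\int|K(e^{s+iy-t})|\,\sigma(\mathrm dt)\le\beta^{-5}h(s+\log\beta)\le\beta^{-5}\hat{\mathcal C}.
$$
So $h$ is real analytic.

For $t\ge0$ we have $K_{\hat q}(t)\ge ce^{-2t}$, and the moment condition gives $\sigma([0,\infty))<\infty$. For $t<0$ and $s\ge1$ we have $K(e^{s-t})\le K(e^{1-t})$, which is $\sigma$-integrable. By dominated convergence, $h(s)\to0$ as $s\to\infty$. The set $\{h=\hat{\mathcal C}\}$ is therefore bounded above and has no finite accumulation point. By part (i), it supports $\hat q$.

(iv) If $q$ is supported in $[s_0,\infty)$, then $K_q(t)\le C\exp(-e^{2(s_0-t)}/4)$ for all $t$. The hypothesis gives $\mathcal C(q)=\infty$. □

## A.6. Proof of Proposition 1

Let $\alpha(x)$ be the probability of accepting a move from $x$. Reversibility gives $\mathcal E(g)\le2\mathbb E[g(X)^2\alpha(X)]$. Since $f^2=1$ almost everywhere, (1) yields
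$$
\tau_f+1\ge\mathbb E[1/\alpha(X)].
$$

Choose $\delta\in(0,1)$ with $(1-\delta)^2\mu^2>\nu$. Let $y$ be a large constant, and suppose that $z:=|x|^2\in[y,y+1]$. Outside an event of probability at most $e^{-c_\delta d}$, we have $|Y|^2\ge4\mu^2(1-\delta)$. Then
$$
|x+Y|^2-|x|^2\ge\Delta:=2x\cdot Y+4\mu^2(1-\delta),
$$
where $\Delta\sim N(4\mu^2(1-\delta),\,16\mu^2z/d)$.

For large $y$ we have $\log(1+v/(\nu+z))\ge(1-\delta)v/z$ whenever $0\le v\le4\mu^2$. Outside the exceptional event, the acceptance probability is therefore at most $\exp\{-\theta\min(\Delta,4\mu^2)\}$, where $\theta:=(1-\delta)d/(4z)$. Since $\mathbb Ee^{-\theta\Delta}=\exp\{-(1-\delta)^2\mu^2d/(2z)\}$, we obtain, for large $y$,
$$
\alpha(x)\le e^{-c_\delta d}+e^{-4\mu^2\theta}+\mathbb Ee^{-\theta\Delta}\le3\exp\left\{-\frac{(1-\delta)^2\mu^2d}{2(y+1)}\right\}.
$$

On the other hand, $|X|^2/(\nu+|X|^2)$ is $\mathrm{Beta}(d/2,\nu/2)$, so
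$$
\mathbb P(y\le|X|^2\le y+1)\ge c_{y,\nu}(1+\nu/y)^{-d/2}\ge c_{y,\nu}\,e^{-\nu d/(2y)}.
$$
Choosing $y$ so that $(1-\delta)^2\mu^2/(y+1)>\nu/y$ proves the exponential bound.

For the last assertion, the density of $\log|t_3|$ is log-concave. Hence $-\mathrm d\log\mathbb P(t_3>\mu)/\mathrm d\log\mu$ increases from 0 to 3, and the limiting ESJD is maximised where this quantity equals 2. At $\mu=\sqrt3$ it equals
$$
\frac{1/(2\pi)}{1/4-1/(2\pi)}=\frac2{\pi-2}<2,
$$
where $\pi$ here denotes the numerical constant. The maximiser therefore exceeds $\sqrt3$. □

# References

[1] Andrieu, C., Lee, A., Power, S. and Wang, A.Q. (2024). Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. *Ann. Appl. Probab.* **34** 4022–4071.

[2] Caracciolo, S., Pelissetto, A. and Sokal, A.D. (1994). A general limitation on Monte Carlo algorithms of the Metropolis type. *Phys. Rev. Lett.* **72** 179–182.

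[3] Grazzi, S., Livingstone, S. and Riou-Durand, L. (2026). On randomized step sizes in Metropolis–Hastings algorithms. arXiv:2601.19710.

[4] Kamatani, K. (2020). Random walk Metropolis algorithm in high dimension with non-Gaussian target distributions. *Stochastic Process. Appl.* **130** 297–327.

[5] Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canad. J. Math.* **12** 363–366.

[6] Kipnis, C. and Varadhan, S.R.S. (1986). Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Comm. Math. Phys.* **104** 1–19.

[7] Mattner, L. (2001). Complex differentiation under the integral. *Nieuw Arch. Wiskd. (5)* **2** 32–35.

[8] Müller, C. (1966). *Spherical Harmonics. Lecture Notes in Math.* **17**. Berlin: Springer.

[9] Neal, P. and Roberts, G. (2011). Optimal scaling of random walk Metropolis algorithms with non-Gaussian proposals. *Methodol. Comput. Appl. Probab.* **13** 583–601.

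[10] Ponce, A.C. (2004). A new approach to Sobolev spaces and connections to Γ-convergence. *Calc. Var. Partial Differential Equations* **19** 229–255.

[11] Roberts, G.O., Gelman, A. and Gilks, W.R. (1997). Weak convergence and optimal scaling of random walk Metropolis algorithms. *Ann. Appl. Probab.* **7** 110–120.

[12] Sherlock, C. (2013). Optimal scaling of the random walk Metropolis: general criteria for the 0.234 acceptance rule. *J. Appl. Probab.* **50** 1–15.

[13] Sherlock, C. and Roberts, G. (2009). Optimal scaling of the random walk Metropolis on elliptically symmetric unimodal targets. *Bernoulli* **15** 774–798.

[14] Smith, J.G. (1971). The information capacity of amplitude- and variance-constrained scalar Gaussian channels. *Information and Control* **18** 203–219.

[15] Yang, J., Roberts, G.O. and Rosenthal, J.S. (2020). Optimal scaling of random-walk Metropolis algorithms on general target distributions. *Stochastic Process. Appl.* **130** 6094–6132.
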